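# The signal strength needed for honest variable selection in Gaussian linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A selector that returns the smallest model in a confidence set is honest: whatever the coefficients are, with probability at least $1-\alpha$ it reports no more variables than are active. We determine how large the active coefficients must be for an honest selector also to find the true model. We assume Gaussian errors of known variance and $\alpha\le 0.1$, and we require success for models with at most $s$ variables. The design is any fixed matrix in which every $s$ columns are linearly independent, so $p>n$ is allowed. When success means that the least squares fit of the chosen model has the true sign pattern, the threshold lies between $1/5$ and $16$ times the sum of three functionals of the design. Honesty enters through one of them, which measures how well the lack of fit of a model can be estimated. The theorem also covers control of the probability of selecting any inactive variable. If only the support is required, the bounds match within a factor of order $\log\log s$. On one design with small correlations, every criterion that chooses among best subsets needs a signal larger than the threshold by a factor of order at least $s^{1/4}$. Our selector is not computationally efficient.

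**MSC 2010 subject classifications:** Primary 62J05; secondary 62C20, 62F03.

**Keywords:** Constrained minimum criterion; Honest variable selection; Minimax threshold; Sparse linear models.

## 1 Introduction

Suppose that we observe

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where $X$ is a fixed $n\times p$ matrix and $\beta$ is sparse. Any intercept has been projected out. We wish to recover the set $S_\beta=\{j:\beta_j\ne0\}$ of active variables.

The constrained minimum criterion (CMC) of Tsao (preprint) returns the smallest model whose least squares estimate lies in the $1-\alpha$ confidence ellipsoid. Tsao showed that, for fixed $p$ and $n\to\infty$, it finds the true model with limiting probability at least $1-\alpha$. He also interpreted it as a test for the number of active variables. That interpretation gives a guarantee which needs neither a large sample nor strong signals. It is the first of the following three guarantees for a selector $\hat S$.

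- **(H1)** For every $\beta$, $P_\beta(|\hat S|\le|S_\beta|)\ge1-\alpha$.
- **(H2)** For every $\beta$, $P_\beta(\hat S=S_\beta\text{ or }|\hat S|<|S_\beta|)\ge1-\alpha$.
- **(H3)** For every $\beta$ with $|S_\beta|\le m$, $P_\beta(\hat S\subseteq S_\beta)\ge1-\alpha$.

A smallest member of any $1-\alpha$ confidence set of models satisfies (H1). Conversely, a selector satisfying (H1) is a smallest member of the confidence set $\{T:|T|\ge|\hat S|\}$. Thus (H1) describes all possible constrained minimum criteria. Guarantee (H2) is stronger, and (H3) excludes false active variables. We ask how strong the signal must be, for the design at hand, for a selector to keep one of these guarantees and still find the true model.

Most work on support recovery makes no demand when signals are weak. Wainwright (2009) and Gao and Aragam (2025) studied Gaussian random designs, and the latter obtained matching bounds in the worst case over a class of covariance matrices. Shen et al. (2013), Guo, Zhu and Fan (2020), Roy, Tewari and Zhu (2023) and Zhang, Liu and Yang (2026) analysed subset selection under correlated designs through margin conditions. The accompanying necessary conditions concern a particular method or an unfavourable design. Gao, Tai and Aragam (2023) improved on best subset selection by using the lower bound on the coefficients.

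One-sided inference on complexity goes back to Donoho (1988). Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019) studied likelihood ratio confidence sets of models. Carpentier and Verzelen (2021) found minimax rates for testing sparsity under Gaussian random designs. For an arbitrary design, the closest tool is the theory of convex hypotheses of Goldenshluger, Juditsky and Nemirovski (2015). It combines pairwise tests, and with $M$ hypotheses it can lose a factor $\sqrt{\log M}$ in signal strength. Here that factor is of order $\sqrt{s\log p}$.

Theorem 2.1 gives the honest threshold of each individual design within a universal constant. It assumes that $\sigma$ is known, that $\alpha\le0.1$ and that every $s$ columns are linearly independent. Success in the theorem includes correct signs of the refitted coefficients.

Several ideas in the proof are borrowed. Selecting on one part of the data and testing on another is the approach of Wasserman and Roeder (2009). Square roots of likelihood ratios, and the balancing of tests by a Perron–Frobenius vector, appear in Goldenshluger, Juditsky and Nemirovski (2015). Our test statistics are e-values in the sense of Grünwald, de Heide and Koolen (2024). Lower bounds by packing and by mixtures are classical.

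Section 2 proves the theorem, derives three corollaries and gives two examples. Section 3 discusses what remains open.

## 2 The threshold for honest variable selection

### 2.1 The threshold for a given design

Fix $1\le s\le p$ and $0<\alpha\le0.1$, and put $L=\log(1/\alpha)$. Assume that every $s$ columns of $X$ are linearly independent. We take $\sigma=1$, since for other known values all thresholds are multiplied by $\sigma$. The letter $g$ denotes a standard Gaussian vector, and $C,c$ denote positive universal constants.

Let $V_S$ be the span of the columns in $S$, and let $P_S$ be the projector onto it. For $|S|\le s$, let $b_S(y)=(X_S^TX_S)^{-1}X_S^Ty$. Define

$$\Theta(a)=\{\beta:|S_\beta|\le s,\ |\beta_j|\ge a\text{ for all }j\in S_\beta\}.$$

We treat the three guarantees together. Each model $S$ has a family $\mathcal R_S$ of *rivals*, which is closed under taking subsets and does not contain $S$. In particular, $\mathcal R_\emptyset$ is empty. A selector, possibly randomized, is *honest* if

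$$P_\beta(S_\beta\in\mathcal R_{\hat S})\le\alpha\quad\text{for every }\beta\in\mathbb R^p. \tag{2}$$

The rival families for (H1), (H2) and (H3) are, respectively,

$$\{T:|T|<|S|\},\qquad\{T:|T|\le|S|,\ T\ne S\},\qquad\{T:|T|\le m,\ S\not\subseteq T\}.$$

A selector *succeeds on* $\Theta(a)$ if, for every $\beta\in\Theta(a)$, with probability at least $1-\alpha$ we have $\hat S=S_\beta$ and $b_{\hat S}(y)$ has the signs of the active coefficients. Let $a^*$ be the infimum of those $a$ for which some honest selector succeeds on $\Theta(a)$.

We need three functionals. The first measures how closely models can crowd together. Let $r_N$ be the infimum of the radii of Euclidean balls that contain $X\beta^1,\dots,X\beta^N$, where the $\beta^i\in\Theta(1)$ have distinct supports. Put

$$F=\sup_{N\ge2}\frac{\sqrt{\log(N/\alpha)}}{r_N}.$$

The second is the error of least squares when the model is known:

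$$B=\max_{1\le|S|\le s}E\|b_S(g)\|_\infty .$$

The third concerns means of rival models that appear, when regressed on $S$, to have large coefficients. These form the set

$$I_S(t)=\Big\{\theta\in\bigcup_{T\in\mathcal R_S}V_T:\ |b_S(\theta)_j|\ge t\text{ for all }j\in S\Big\}=t\,I_S(1).$$

The *lack of fit* of $\theta$ is $z=(I-P_S)\theta$. Define

$$W_S(t)=\inf_\pi E\big\|E[z\mid\theta+g]\big\|^2,\qquad D=\sup\Big\{t>0:\min_{1\le|S|\le s}W_S(t)\le L\Big\}. \tag{3}$$

Here $\theta\sim\pi$ is independent of $g$, and $\pi$ ranges over the finitely supported distributions on $I_S(t)$. An empty infimum is $\infty$ and an empty supremum is $0$.

The quantity $W_S$ has a meaning in terms of estimation. An estimator $f(y)\in V_S^\perp$ of $z$ improves on the zero estimator by

$$G_\theta(f)=\|z\|^2-E\|f(\theta+g)-z\|^2=E\big[2\langle f(\theta+g),z\rangle-\|f(\theta+g)\|^2\big].$$

The $\pi$-average of $G_\theta(f)$ is maximized by the posterior mean, and the maximum is the expectation in (3). Hence, for every $f$,

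$$W_S(t)\ge\inf_{\theta\in I_S(t)}G_\theta(f). \tag{4}$$

**Theorem 2.1** *Under the assumptions above, for every choice of rival families,*

$$\tfrac15(F+B+D)\le a^*\le16(F+B+D). \tag{5}$$

We use four standard facts.

- **Concentration** [Ledoux (2001)]. If $f$ is $\ell$-Lipschitz, then $P(f(g)-Ef(g)\ge u)\le e^{-u^2/(2\ell^2)}$ for $u\ge0$.
- **The logarithmic Sobolev inequality** [Gross (1975)]. If $R$ is smooth and positive with $ER(g)=1$, then $E[R\log R](g)\le\frac12E[R\|\nabla\log R\|^2](g)$.
- **Reverse hypercontractivity** [Borell (1982); Mossel, Oleszkiewicz and Sen (2013)], with exponents $0$ and $-1$. Let $H>0$, with $H(g)$ and $\log H(g)$ integrable, and put $\bar H(x)=EH((x+g)/\sqrt2)$. Then $E[1/\bar H(g)]\le\exp\{-E\log H(g)\}$.
- **Splitting.** If $y\sim N(\theta,I)$ and $g_1,\dots,g_k$ are new independent standard Gaussian vectors with average $\bar g$, then the vectors $y+\sqrt k(g_i-\bar g)$ are independent $N(\theta,kI)$.

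**Lemma 2.1** *Let $\theta_1,\dots,\theta_N$, with $N\ge2$, lie within distance $r$ of a point $w$. Suppose that, for each $i$, some fixed rule applied to $\theta_i+\rho g$ returns $i$ with probability at least $1-\alpha$. Then $r^2\ge\rho^2\log(N/\alpha)/3$.*

**Proof.** We may take $\rho=1$. Let $q_u=\Phi^{-1}(1-u)$. By the Neyman–Pearson lemma, the rule applied to $w+g$ returns each $i$ with probability at least $\Phi(q_\alpha-r)$. These probabilities sum to at most one, so $r\ge q_\alpha+q_{1/N}$.

For $u\le1/2$, comparing a square with its circumscribed disc gives $(1-2u)^2\le1-e^{-q_u^2}$. Hence $q_u^2\ge\log(1/(4u))$, and so $r^2\ge\log(N/\alpha)-\log16$. Finally, $2r^2\ge2q_{0.1}^2>\log16$. ∎

**Proof of the lower bound in Theorem 2.1.** Let an honest selector succeed on $\Theta(a)$. Lemma 2.1 gives $a^2r_N^2\ge\log(N/\alpha)/3$ for all $N$. Thus $F\le\sqrt3\,a$.

Next take $\beta=a\mathbf 1_S$. Correct signs require $P(\min_jb_S(g)_j>-a)\ge0.9$. Each coordinate of $b_S(g)$ therefore has standard deviation at most $a$, and by symmetry $P(\|b_S(g)\|_\infty<a)\ge0.8$. If $E\|b_S(g)\|_\infty$ exceeded $2a$, concentration would bound this probability by $e^{-1/2}<0.8$. Thus $B\le2a$.

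Finally, suppose that $D>a$. There are then $t>a$, a model $S$ and a distribution $\pi$ on $I_S(t)$ for which the expectation in (3) is at most $1.5L$. Let $P$ be the law of $\theta+g$, and let $Q$ be the law of $P_S\theta+g$. Write $u=P_Sy$ and $v=y-u$. The vector $u$ has the same law under $P$ and $Q$. Under $Q$, the vector $v$ is standard Gaussian on $V_S^\perp$ and independent of $u$. With conditional expectations taken in the model $y=\theta+g$, we obtain

$$\frac{dP}{dQ}=R(u,v)=\sum_\theta \pi(\theta\mid u)\,e^{\langle z,v\rangle-\|z\|^2/2},\qquad\nabla_v\log R=E[z\mid u,v].$$

Applying the logarithmic Sobolev inequality in $v$ and averaging over $u$ gives $\mathrm{KL}(P\|Q)\le0.75L$.

Honesty gives $P(\hat S=S)\le\alpha$. Each $P_S\theta$ equals $X\beta$ for some $\beta\in\Theta(a)$ with support $S$, so $Q(\hat S=S)\ge1-\alpha$. The data processing inequality yields

$$\mathrm{KL}(P\|Q)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha\ge0.76L,$$

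which is a contradiction. Hence $D\le a$, and $F+B+D\le5a$. ∎

### 2.2 A criterion that attains the threshold

Assume that $F$ and $D$ are finite, and put $A=F+B$.

For $j\in S$, let $\nu_j\in V_S$ satisfy $b_S(y)_j=\langle\nu_j,y\rangle$. Take a vector $\beta$ with support $S\setminus\{j\}$ and very large entries. Adding $\nu_j/\|\nu_j\|^2$ to $X\beta$ changes the $j$th coefficient from $0$ to $1$ and leaves the others large. Hence $2r_2\le1/\|\nu_j\|$. This and concentration give

$$\|\nu_j\|\le\frac F{2\sqrt{\log(2/\alpha)}},\qquad P(\|b_S(g)\|_\infty\ge A)\le\frac{\alpha^2}4. \tag{6}$$

We first construct a rule that proposes a model. For a finite measure $\mu$ on $\mathbb R^n$, put

$$Z_\mu(y)=\int\exp\{\langle y,w\rangle/2-\|w\|^2/4\}\,\mu(dw).$$

The integrand is at most $e^{\|y\|^2/4}$, so $Z_\mu$ is finite. For a nonempty closed convex set $K$, let $\mathcal M_K\mu$ be the image of $e^{-d(w,K)^2/8}\mu(dw)$ under the projection onto $K$. Here $d$ is Euclidean distance.

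**Lemma 2.2** *Let $V$ be a subspace with projector $P$, and let $K\subseteq V$ be nonempty, closed and convex.*

*(i) If $y\sim N(\theta,I)$ with $\theta\in V$, then $E[Z_\mu(y)\mid Py]=Z_{\mathcal M_V\mu}(y)$.*

*(ii) If $Py\in K$, then $Z_{\mathcal M_V\mu}(y)\le Z_{\mathcal M_K\mu}(y)$.*

**Proof.** Let $w_1=Pw$. The residual $y-Py$ is standard Gaussian on $V^\perp$ and independent of $Py$. Moreover,

$$E\exp\{\langle y-Py,w-w_1\rangle/2-\|w-w_1\|^2/4\}=e^{-\|w-w_1\|^2/8}.$$

This proves (i).

For (ii), let $w_2$ be the projection of $w$ onto $K$, which is also the projection of $w_1$. Put $u=Py$. The integrand of $Z$ at $w_i$ equals $\exp\{(\|u\|^2-\|u-w_i\|^2)/4\}$. Since $u\in K$,

$$\|u-w_1\|^2\ge\|u-w_2\|^2+\|w_1-w_2\|^2.$$

Combining this with $d(w,K)^2=\|w-w_1\|^2+\|w_1-w_2\|^2$ proves (ii). ∎

For a sign vector $\eta\in\{-1,0,1\}^p$ with support $S$ of size at most $s$, define the convex *cell*

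$$K_\eta(t)=\{X\beta:S_\beta=S,\ \eta_j\beta_j\ge t\text{ for all }j\in S\}.$$

**Lemma 2.3** *There is a rule $\tilde\eta$ such that $P(\tilde\eta(\theta+g)\ne\eta)\le\alpha^2/2$ for every $\eta$ and every $\theta\in K_\eta(11A)$.*

**Proof.** Write $K_\eta=K_\eta(10A)$. Fix $w$, and let $d_1\le d_2\le\cdots$ be its distances to these cells. Let $N\ge2$ and $k=\lceil\sqrt N\rceil$. Among the $N$ nearest cells, either $k$ have distinct supports or $k$ have the same support $S$.

In the first case, $d_N\ge10Ar_k\ge10\sqrt{\log(k/\alpha)}$. In the second case, (6) shows that the signs of $b_S$ identify these $k$ cells at noise level $\rho=10$, so Lemma 2.1 applies. In both cases,

$$\frac{d_N^2}8\ge\frac{100}{24}\log\frac k\alpha\ge2\log\frac N{\alpha^2}.$$

Summing over $N$ gives

$$\sup_w\sum_\eta e^{-d(w,K_\eta)^2/8}\le1+0.65\alpha^4.$$

Put $\Lambda=1+\alpha^4$ and $\mathcal M=\sum_\eta\mathcal M_{K_\eta}$. The operator $\mathcal M$ multiplies total mass by at most $1+0.65\alpha^4$. Therefore

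$$\mu=\sum_{i\ge0}\Lambda^{-i}\mathcal M^i\delta_0$$

is a finite nonzero measure, and $\mathcal M\mu\le\Lambda\mu$.

For $\eta$ with support $S$, write $Z_\eta=Z_{\mathcal M_{V_S}\mu}$, and call $\eta$ *eligible* if $P_Sy\in K_\eta$. By Lemma 2.2(ii), for every $y$,

$$\sum_{\eta\text{ eligible}}Z_\eta(y)\le Z_{\mathcal M\mu}(y)\le\Lambda Z_\mu(y). \tag{7}$$

Thus at most one eligible $\eta$ has $Z_\eta>\Lambda Z_\mu/2$. Let $\tilde\eta$ be this vector, or $0$ if there is none.

Now let $\theta\in K_\eta(11A)$. By (6), $\eta$ is eligible with probability at least $1-\alpha^2/4$. Eligibility depends only on $P_Sy$. On that event, (7) shows that $\xi=\Lambda Z_\mu/Z_\eta-1$ is nonnegative, and Lemma 2.2(i) gives $E[\xi\mid P_Sy]=\alpha^4$. The rule then fails only if $\xi\ge1$. By Markov's inequality, its total error is at most $\alpha^2/4+\alpha^4\le\alpha^2/2$. ∎

The next lemma turns an estimator of the lack of fit into a test of the proposed model.

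**Lemma 2.4** *If $t>6D$ and $1\le|S|\le s$, there is a measurable function $\psi_S:\mathbb R^n\to[0,1]$ such that*

$$E\psi_S(\theta+g)\ge1-\alpha^2\ \text{ for }\theta\in V_S,\qquad E\psi_S(\theta+g)\le\alpha^2\ \text{ for }\theta\in I_S(t).$$

**Proof.** Tests form a weak-star compact subset of $L^\infty(\mathbb R^n)$, and each inequality defines a closed subset. It therefore suffices to treat a nonempty finite subset $J$ of $I_S(t)$. Put $J'=J/\sqrt{32}$. Then $J'\subseteq I_S(t/\sqrt{32})$, and $W_S(t/\sqrt{32})>L$ because $t/\sqrt{32}>D$.

We claim that some bounded measurable $f:\mathbb R^n\to V_S^\perp$ satisfies

$$G_\vartheta(f)\ge L\quad\text{for all }\vartheta\in J'. \tag{8}$$

Consider the vectors $x\in\mathbb R^{J'}$ for which there is such a function $f$ with $x_\vartheta\le G_\vartheta(f)$ for all $\vartheta$. Since $G_\vartheta$ is concave, these vectors form a convex set, and the set is closed downwards. If it omitted $(L,\dots,L)$, a separating hyperplane would give a distribution $\pi$ on $J'$ with $\sum_\vartheta\pi_\vartheta G_\vartheta(f)\le L$ for all bounded $f$. Taking $f$ to be the posterior mean of $z$ would contradict $W_S(t/\sqrt{32})>L$. This proves (8).

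Define

$$H(y_1,y_2)=\exp\{\langle f(y_1),y_2\rangle-\|f(y_1)\|^2/2\}.$$

Let $y_1,y_2$ be independent $N(\vartheta,I)$. If $\vartheta\in V_S$, then $EH=1$. If $\vartheta\in J'$, then $E\log H=G_\vartheta(f)/2\ge L/2$.

Now put

$$\bar H(v_1,v_2)=EH(v_1+g_1/\sqrt2,\ v_2+g_2/\sqrt2),$$

and let $v_1,v_2$ be independent $N(\vartheta,I/2)$. For $\vartheta\in V_S$ we still have $E\bar H=1$. For $\vartheta\in J'$, reverse hypercontractivity applied to $x\mapsto H((\vartheta,\vartheta)+x)$ gives

$$E[1/\bar H]\le e^{-L/2}=\sqrt\alpha.$$

Given $y\sim N(\theta,I)$, split $y/\sqrt{32}$ into sixteen independent $N(\theta/\sqrt{32},I/2)$ vectors. Let $U$ be the product of the values of $\bar H$ on eight disjoint pairs. Then $EU=1$ for $\theta\in V_S$, and $E[1/U]\le\alpha^4$ for $\theta\in J$. By Markov's inequality, $\psi_S(y)=P(U<\alpha^{-2}\mid y)$ has both required properties. ∎

Set $t=6D+A$. Our selector is the following.

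> **Honest selection criterion:** form the independent vectors $y'=(y+g)/\sqrt2$ and $y''=(y-g)/\sqrt2$. Let $S$ be the support of $\tilde\eta(y')$. If $S$ is nonempty and every entry of $b_S(y'')$ has modulus at least $t+A$, return $S$ with probability $\psi_S(y'')$. In all other cases, return the empty model.

**Proof of the upper bound in Theorem 2.1.** Both $y'$ and $y''$ have law $N(\theta,I)$, where $\theta=X\beta/\sqrt2$.

To prove honesty, take any $\beta$, condition on $y'$, and suppose that $S_\beta\in\mathcal R_S$. If $\theta\in I_S(t)$, Lemma 2.4 shows that $S$ is returned with probability at most $\alpha^2$. Otherwise some entry of $b_S(\theta)$ has modulus below $t$, and (6) bounds that probability by $\alpha^2/4$. The empty model has no rivals, so (2) holds.

Now let $\beta\in\Theta(16(A+D))$. The active coefficients of $\beta/\sqrt2$ have modulus at least $11(A+D)$, which is at least both $11A$ and $t+2A$. The proposal is therefore wrong with probability at most $\alpha^2/2$. A correct proposal is discarded with probability at most $\alpha^2/4+\alpha^2$. The final least squares fit has a wrong sign with probability at most $\alpha^2/4$. These errors sum to $2\alpha^2\le\alpha$. ∎

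### 2.3 Consequences

We first give a sufficient condition that involves only distances and counts. Let $\rho_N$ be the infimum of those $\rho$ for which some $X\beta$, with $\beta\in\Theta(1)$, is within distance $\rho$ of $V_T$ for $N$ different rivals $T$ of $S_\beta$. Put

$$\Gamma=\sup_{N\ge1}\frac{\sqrt{\log(N/\alpha)}}{\rho_N}.$$

**Corollary 2.1** *In the setting of Theorem 2.1, $a^*\le16(F+B+\Gamma)$. Under (H2), $a^*\le64(B+\Gamma)$.*

**Proof.** Assume that $F$ and $\Gamma$ are finite. We keep the proposal $\eta=\tilde\eta(y')$, with support $S$, and change the test applied to $y''$. Let $K=K_\eta(7\Gamma+A)$. For $w\in K$,

$$\sum_{T\in\mathcal R_S}e^{-d(w,V_T)^2/8}\le\sum_{N\ge1}(\alpha/N)^6\le\alpha^5.$$

Put $\mathcal M=\mathcal M_K\sum_{T\in\mathcal R_S}\mathcal M_{V_T}$, and fix $w_0\in K$. Then $\mu=\sum_{i\ge0}\alpha^{-4i}\mathcal M^i\delta_{w_0}$ is a finite measure on $K$ with $\mathcal M\mu\le\alpha^4\mu$. Let $\mu'=\sum_T\mathcal M_{V_T}\mu$. We accept $S$ if $P_Sy''\in K$ and $Z_{\mu'}(y'')\le\alpha^2Z_\mu(y'')$.

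Suppose that the mean lies in a rival space $V_T$. Acceptance implies $Z_\mu/Z_{\mathcal M_{V_T}\mu}\ge\alpha^{-2}$. This ratio has mean one by Lemma 2.2(i), so the selector is honest.

Suppose instead that the mean lies in $K_\eta(7\Gamma+2A)$. Then $P_Sy''\in K$ with probability at least $1-\alpha^2/4$. On that event, Lemma 2.2 gives

$$E[Z_{\mu'}\mid P_Sy'']\le Z_{\mathcal M\mu}\le\alpha^4Z_\mu.$$

Since $Z_\mu$ depends only on $P_Sy''$, the model is discarded with probability at most $\alpha^2/4+\alpha^2$. The first bound now follows as in Theorem 2.1.

Under (H2), take $N$ means with distinct supports in a ball, and choose one with a largest support. The other supports are its rivals, so $\rho_{N-1}\le2r_N$. This gives $F\le3\Gamma$. ∎

For example, suppose that $\|Xu\|^2\ge n\phi\|u\|^2$ for all $2s$-sparse $u$. Under (H2), a rival within distance $\rho$ omits between $1$ and $\rho^2/(n\phi)$ active variables, and adds no more variables than it omits. There are at most $(p+1)^{2\rho^2/(n\phi)}$ such rivals. Also $B^2\le2\log(2s)/(n\phi)$. We obtain the familiar rate $a^*\le C\sqrt{\log(p/\alpha)/(n\phi)}$.

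Next, let $a^\circ$ be defined like $a^*$, except that success requires only $\hat S=S_\beta$.

**Corollary 2.2** *In the setting of Theorem 2.1,*

$$\tfrac13(F+D)\le a^\circ\le C\{F\log\log(16s)+D\}.$$

**Proof.** The lower bounds for $F$ and $D$ did not use signs. Since $a^\circ\le a^*$, it remains to show that $B\le CF\log\log(16s)$.

Fix $S$ and $0<\delta\le F$. Suppose that $N$ of the vectors $\nu_j$ are $\delta$-separated and lie within $2\delta$ of $\nu_{j_0}$, where $j_0\in S$. Let $m_j$ be the component of $\nu_j$ orthogonal to $\nu_{j_0}$, so that $\|m_j\|\le2\delta$. Sort the components along $\nu_{j_0}$ into 8 intervals of length $\delta/2$. Sort the values $\|m_j\|^2$ into 16 intervals of length $\delta^2/4$. Some set $J$ of at least $N/128$ indices shares both intervals. For distinct $i,j\in J$,

$$\|m_j\|^2-\langle m_j,m_i\rangle=\tfrac12\big(\|m_j-m_i\|^2+\|m_j\|^2-\|m_i\|^2\big)\ge\delta^2/4.$$

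Let $\beta_j=4\|m_j\|^2/\delta^2$ for $j\in J$, with very large entries on $S\setminus J$ and zeros elsewhere. For $i\in J$, the vector $X\beta-4m_i/\delta^2$ has coefficients in $\Theta(1)$ with support $S\setminus\{i\}$. It lies within $8/\delta$ of $X\beta$. Hence $\log|J|\le64F^2/\delta^2$, and $\log N\le70F^2/\delta^2$.

Let $\mathcal N_k$ be a maximal $2^{-k}F$-separated subset of $\{\nu_j:j\in S\}$. By (6), $|\mathcal N_0|=1$. The preceding bound gives

$$\log|\mathcal N_k|\le\log|\mathcal N_{k-1}|+70\cdot4^k,$$

so $\log|\mathcal N_k|\le\min(94\cdot4^k,\log s)$. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$. For large $k$, the set $\mathcal N_k$ contains every $\nu_j$. Summing the expected maxima over the links gives

$$E\|b_S(g)\|_\infty\le F+\sum_{k\ge1}2^{1-k}F\sqrt{2\log(2|\mathcal N_k|)}\le CF\sum_{k\ge0}\min\{1,2^{-k}\sqrt{\log(2s)}\}.$$

The last sum is at most $C\log\log(16s)$. ∎

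The original CMC estimates $\sigma$ from the full model. Our selector can do so too when there are enough residual degrees of freedom.

**Corollary 2.3** *Let $r=\operatorname{rank}X$ and suppose that $n-r\ge\max(r,CL)$. Keep the other assumptions of Theorem 2.1, but let $\sigma$ be unknown. There is one selector that, for every $\sigma>0$, is honest and succeeds on $\Theta(C\sigma(F+B+D))$.*

**Proof.** First take unit variance. Split the data into $2k$ parts and run our selector on each part, rescaled to unit variance. Return the model chosen more than $k$ times, or the empty model if there is none. This multiplies the required signal by $\sqrt{2k}$. It reduces both the error in (2) and the probability of missing the support to at most $(4\alpha)^k\le\alpha^{k/3}$. By sufficiency, we may assume that this rule uses only the projection of $y$ onto the column space of $X$.

Apply the rule to that projection divided by $\hat\sigma$, where $\hat\sigma^2$ is the residual mean square. Given $\hat\sigma$, the input is $N(X\beta/\hat\sigma,\tau I_r)$ with $\tau=\sigma^2/\hat\sigma^2$. Chi-square tail bounds show that, with probability at least $1-\alpha/2$,

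$$|\tau-1|\le C_1\sqrt{L/(n-r)}\le1/2,$$

where $C_1$ is universal. On this event, the likelihood ratio of the input law to $N(X\beta/\hat\sigma,I_r)$ has second moment

$$\{1-(\tau-1)^2\}^{-r/2}\le e^{r(\tau-1)^2}\le\alpha^{-C_1^2}.$$

Take $k=\lceil3C_1^2+12\rceil$. By the Cauchy–Schwarz inequality, both conditional errors are at most $\alpha^2$. On the same event $\hat\sigma\le\sqrt2\sigma$, so the rescaled signal is large enough. The signs are handled by (6). ∎

### 2.4 Two examples

The first example shows that $F$, $B$ and the distances $\rho_N$ do not determine the honest threshold. Take $s=1$, $\alpha=0.1$ and guarantee (H2). Let $x_1=e_1$ and $x_j=\lambda(e_1+v_j)$ for $2\le j\le p$. Here the $v_j$ are distinct unit vectors orthogonal to $e_1$, and $\lambda$ is sufficiently large, depending on the $v_j$.

**Proposition 2.1** *For these designs, $F$, $B$ and all the $\rho_N$ are independent of the $v_j$, and $F+B\le C$. If the $v_j$ are orthonormal, then $a^*\ge\sqrt{\log p}$. If $\langle v_j,v\rangle\ge1/2$ for all $j$ and some unit vector $v\perp e_1$, then $a^*\le C$.*

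**Proof.** As $\lambda\to\infty$, the cells of each model $\{j\}$ with $j\ge2$ become arbitrarily far from all other model spaces. For large $\lambda$ we therefore have $F=2\sqrt{\log20}$ and $B=\sqrt{2/\pi}$. Also $\rho_N=1/\sqrt2$ for $N<p$, and $\rho_p=1$.

In the orthonormal case, let $Q=N(ae_1,I)$, and let $P$ be the uniform mixture of the laws $N(a(e_1+v_j),I)$. If $a^2\le\log p$, then

$$E_Q(dP/dQ)^2=1+\frac{e^{a^2}-1}{p-1}\le2.$$

Hence $P(\hat S\ne\{1\})^2\le2Q(\hat S\ne\{1\})$. Honesty and success would give $0.81\le0.2$.

In the second case, let $t\ge1$. For $S=\{1\}$, using $f(y)=\frac t4\operatorname{sign}(\langle y,e_1\rangle)v$ in (4) gives $W_S(t)\ge t^2/16$. For the other models, $f(y)=(I-P_S)y$ gives $G_\theta(f)=\|z\|^2-(n-1)$. This exceeds $L+1$ throughout $I_S(t)$ when $\lambda$ is large. Thus $D\le4\sqrt L$, and Theorem 2.1 applies. ∎

The original CMC, AIC and BIC all return a model that has the highest likelihood among models of its size. The second example shows that this restriction can be costly, even in comparison with honest selectors.

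**Proposition 2.2** *Let $p=2s\ge6$, $n\ge p$ and $X^TX=pI-(1-p^{-2})\mathbf 1\mathbf 1^T$. The columns have equal norms and correlations of modulus below $1/(p-1)$. Under (H1) or (H2), $a^*\le C\sqrt L$. If $|S|=s$ and $\beta=a\mathbf 1_S$, then every selector that always returns a best subset of some size satisfies*

$$P_\beta(\hat S=S)\le\frac12+\frac{C(a^2+1)}{\sqrt s}.$$

**Proof.** Let $\bar u$ be the average entry of $u$. Then

$$\|Xu\|^2=p\|u-\bar u\mathbf 1\|^2+\bar u^2\ge\|u\|^2/p.$$

Take a vector in $\Theta(1)$ with support $S$, and subtract a vector supported on an (H2) rival $T$. Call the difference $u$. If $T=S^c$, then $|S|=s$ and $\|Xu\|^2\ge1/2$. Otherwise $u$ has a zero entry and an entry of modulus at least one, so $\|Xu\|^2\ge p/2$. There are at most $2^p$ rivals, and therefore $\Gamma^2\le3L$.

For $s$-sparse $u$ we have $\|Xu\|^2\ge p\|u\|^2/2$, so $B\le1$. Corollary 2.1 gives $a^*\le C\sqrt L$ under (H2), and hence also under (H1).

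Now let $\beta=a\mathbf 1_S$ with $|S|=s$, and put $T=S^c$. Consider the images under $X$ of the zero-sum vectors supported on $S$ and on $T$. These two spaces have dimension $s-1$. They are orthogonal to each other and to the plane spanned by $X\mathbf 1_S$ and $X\mathbf 1_T$. Let $e$ be a unit vector in that plane orthogonal to $X\mathbf 1_T$. Then

$$\|P_Sy\|^2-\|P_Ty\|^2\le\chi-\chi'+\langle y,e\rangle^2,$$

where the three terms are independent and $\chi,\chi'\sim\chi^2_{s-1}$. Since $\|X\mathbf 1\|=1$, we have $E\langle y,e\rangle^2\le a^2+1$.

The selector can return $S$ only if the left side is nonnegative. The variable $\chi-\chi'$ is symmetric and has density at most $C/\sqrt s$, which proves the bound. ∎

For large $s$, such selectors therefore need $a\ge cs^{1/4}$, while the honest threshold stays bounded for fixed $\alpha$. The competing vector $-a\mathbf 1_T$ also belongs to $\Theta(a)$. The loss thus has a different cause from the one found by Gao, Tai and Aragam (2023), where the competing coefficients are too small.

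## 3 Concluding remarks

The constrained minimum principle leaves the choice of confidence set open. Theorem 2.1 determines, within a constant, the best that any choice can do on a given design. The guarantee required for weak signals affects only $D$. A model can be defended against its rivals essentially when their lack of fit can be estimated with a squared-error gain of order $\sigma^2\log(1/\alpha)$ over the zero estimator. This gain may be a very small fraction of the squared lack of fit itself.

The results have several limits. The functional $D$ is variational, and Proposition 2.1 shows that the simpler count $\Gamma$ cannot replace it in general. Our selector involves all candidate models and a compactness argument, so it is a benchmark rather than a practical algorithm. We have not determined whether the factor $\log\log(16s)$ in Corollary 2.2 can be removed. We have also not treated non-Gaussian errors, or an unknown variance when $X$ has rank above $n/2$.
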